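# Tight iteration bounds for negative-curvature interior-point methods in nonlinear semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point method of Arahata, Okuno, and Takeda finds an approximate second-order stationary point of a nonlinear semidefinite optimization problem with $O(\mu^{-4}\varepsilon_H^{-3})$ negative curvature steps. Here $\mu$ is the barrier parameter and $\varepsilon_H$ is the curvature tolerance. We study how far this bound can be improved. For gradient tolerances $\varepsilon_H^2\lesssim\varepsilon_g\le\varepsilon_H$, their method with unscaled gradients attains the bound on a problem with six variables and a $2\times2$ affine constraint. A longer step that tries both signs of the eigenvector lowers the bound to $O(\mu^{-1}\varepsilon_H^{-2}+\varepsilon_H^{-3})$ without further assumptions. For the same tolerances and $\mu\le\varepsilon_H$, no sufficient-decrease rule along leftmost eigenvectors does better, provided that gradient steps are bounded as in their method and eigenvalue ties are resolved adversarially. With the parameters of their experiments, the total iteration count falls from $\Theta(\mu^{-7})$ to $\Theta(\mu^{-3})$, which is optimal for deterministic second-order methods. Finally, let $\varepsilon_H\le\varepsilon_g$ be small, and measure constraint curvature in the nuclear norm and multipliers in the spectral norm. Then the new bound is optimal for every $\mu\le1$ among deterministic methods that see second derivatives of the constraint only through the barrier Hessian.

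## 1 Introduction

This paper concerns the nonlinear semidefinite optimization problem (NSDP)

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad X(x)\succeq O,\tag{1}$$

where $f$ and the $m\times m$ symmetric matrix function $X$ are of class $C^2$. No convexity is assumed. An interior-point method (IPM) treats (1) through the barrier function

$$\phi(x):=f(x)-\mu\log\det X(x),\qquad x\in\mathcal X_{++}:=\{x\mid X(x)\succ O\}.$$

Arahata, Okuno, and Takeda [1] gave the first IPM for (1) with an iteration bound for approximate second-order stationary points (SOSPs). Its inner algorithm, Fixed-NC-PDIPM, combines gradient steps with steps along a leftmost eigenvector of the Hessian. The eigenvector steps number $O(\Delta\mu^{-4}\varepsilon_H^{-3})$, where $\Delta$ bounds the initial optimality gap. Without constraints, $O(\Delta\varepsilon_H^{-3})$ is the known rate for the curvature condition [10].

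A remark in [1, Section 5] connects the factor $\mu^{-4}$ with the slowdown observed for small $\mu$. Since that factor comes from an upper bound, it could be due to the analysis, to the algorithm, or to the problem. We show that the analysis is exact and that most of the factor is due to the step rule. Table 1 collects the bounds.

**Table 1.** Bounds divided by $\Delta$. Rows 1–3 count eigenvector steps, and their lower bounds need Assumption 2. Row 4 counts oracle queries. The rules and settings are defined in Sections 1.4 and 3.

| Methods | Range | Upper bound | Lower bound |
|---|---|---|---|
| Fixed-NC-PDIPM | $\mu\le1$ | $\mu^{-4}\varepsilon_H^{-3}$ [1] | $\mu^{-4}\varepsilon_H^{-3}$ |
| Short-step rules (S) | $\mu\le\varepsilon_H$ | not studied | $\mu^{-2}\varepsilon_H^{-1}$ |
| Sufficient-decrease rules (D$_\eta$) | $\mu\le\varepsilon_H$ | $\mu^{-1}\varepsilon_H^{-2}$ | $\mu^{-1}\varepsilon_H^{-2}$ |
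| Deterministic, barrier oracle, setting (N) | $\varepsilon_H\le\varepsilon_g$ small | $\mu^{-1}\varepsilon_H^{-2}+\varepsilon_H^{-3}$ | $\mu^{-1}\varepsilon_H^{-2}+\varepsilon_H^{-3}$ |

### 1.1 Contributions

1) *Tightness of the known bound.* For $\varepsilon_H^2\lesssim\varepsilon_g\le\varepsilon_H$ and $\Delta\gtrsim\varepsilon_g^2/\varepsilon_H$, we construct a problem on which Fixed-NC-PDIPM with unscaled gradients takes $\Omega(\Delta\mu^{-4}\varepsilon_H^{-3})$ eigenvector steps (Theorem 5.3). The problem does not depend on $\mu$; only the starting point does.

2) *A faster step.* A two-sided eigenvector step is needed at most $O(\Delta(\mu^{-1}\varepsilon_H^{-2}+\varepsilon_H^{-3}))$ times (Theorem 4.2). It costs two evaluations of $\phi$ in addition to the eigenvector. The assumptions are weaker and the stopping test is stricter than in [1].

3) *Optimality of the new bound.* In the ranges of Table 1, the new bound cannot be improved by another sufficient-decrease rule when ties between eigenvectors are adversarial (Theorem 5.3). In the nuclear-norm setting, it cannot be improved by any deterministic method using the barrier oracle (Theorem 6.1).

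### 1.2 Related works

**IPMs with second-order guarantees.** The merit function of [1] is that of Yamashita, Yabe, and Harada [13]. Yamashita [12] proved second-order convergence of a trust-region IPM for NSDPs, without an iteration bound. For scalar nonconvex constraints, Hinder and Ye [8] reach a gradient tolerance of order $\mu$ in $O(\mu^{-7/4})$ trust-region steps, with the curvature tolerance held fixed. Their first-order rate is better than that of the gradient steps used here; our subject is the cost of the curvature test. Bounds of order $\varepsilon^{-3/2}$ are known for bound constraints [11] and for linear constraints over convex cones [6, 7]. Those works measure curvature in a norm rescaled near the boundary, so their stopping tests differ from that of [1].

**Two-sided steps.** Trying both signs of a negative curvature direction cancels the cubic Taylor term. Carmon et al. [3] and Yu, Xu, and Gu [14] use this for unconstrained functions with a Lipschitz third derivative. Our data need not have third derivatives, and fourth derivatives of the barrier are typically of order $\mu^{-3}$. The device still works because a direction of negative curvature is almost tangent to the boundary. Hinder and Ye [8] exploit a related property of trust-region steps.

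**Lower bounds.** Cartis, Gould, and Toint [5] gave examples on which unconstrained second-order methods are slow to meet the curvature test. The oracle bound $\Omega(\varepsilon_H^{-3})$ appears in Arjevani et al. [2]. The rotation argument in Section 6 is the resisting oracle of [9] and [4]. These results do not involve a barrier parameter.

### 1.3 Notation and outline of the paper

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The first and second derivatives of $X$ along $d$ are $DX(x)[d]$ and $D^2X(x)[d,d]$. We drop the argument $x$ when it is clear. The parameters $\mu,\nu,\varepsilon_g,\varepsilon_\mu,\varepsilon_H$ lie in $(0,1]$. The starting point $x^1\in\mathcal X_{++}$ satisfies $\phi(x^1)-\inf\phi\le\Delta$. Constants in $O(\cdot)$ may depend on $L_0,L_1,L_2$ below, but not on $n$ or $m$.

**Outline.** Section 2 states the stopping tests, and Section 3 describes the methods. Section 4 proves the upper bound. Sections 5 and 6 prove the lower bounds, and Section 7 discusses what remains open.

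### 1.4 Assumptions on the problem data

We use a matrix norm $|\cdot|$ and its dual $|\cdot|_*$ in one of two settings.

- **(F)** Both are the Frobenius norm. This is the setting of [1] and our default.
- **(N)** $|\cdot|$ is the nuclear norm and $|\cdot|_*$ is the spectral norm. This suits constraints made of many independent blocks, since the multiplier norm does not grow with the number of blocks.

**Assumption 1.** There are $L_0,L_1,L_2>0$ such that, for all $x\in\mathcal X_{++}$ and unit vectors $d$,

$$\|DX(x)[d]\|_F\le L_0,\qquad \|\nabla^2f(x)\|\le L_1,\qquad |D^2X(x)[d,d]|\le L_1 .$$

On every segment in $\mathcal X_{++}$, the maps $\nabla^2f$ and $D^2X(\cdot)[d,d]$ are $L_2$-Lipschitz for $\|\cdot\|$ and $|\cdot|$, respectively.

The assumption of [1] bounds sums of Frobenius norms of partial derivatives over the convex hull of $\mathcal X_{++}$. It implies Assumption 1 in setting (F). All our examples for setting (F) satisfy this stronger assumption.

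## 2 Approximate optimality conditions

For $x\in\mathcal X_{++}$ and $Z\succ O$, the merit function of [1] is

$$\psi(x,Z):=\phi(x)+\nu\bigl(\langle X,Z\rangle-\mu\log\det X-\mu\log\det Z\bigr).$$

**Definition 2.1 ($\varepsilon$-SOSP$(\mu,\nu)$ [1]).** Let $\Sigma:=1+\mu\|X^{-1}\|_F+\|Z\|_F$. The pair $(x,Z)$ is an $\varepsilon$-SOSP$(\mu,\nu)$ if

$$\|\nabla_Z\psi\|_F\le\varepsilon_\mu(1+\mu\|Z^{-1}\|_F),\qquad \|\nabla_x\psi\|\le\varepsilon_g\Sigma,\qquad \lambda_{\min}(\nabla^2_{xx}\psi)\ge-\varepsilon_H\Sigma^2.\tag{2}$$

**Definition 2.2 ($\varepsilon$-SOSP$(\mu)$).** Let $S:=1+2\mu|X^{-1}|_*$. The point $x\in\mathcal X_{++}$ is an $\varepsilon$-SOSP$(\mu)$ if it passes the *gradient test* $\|\nabla\phi\|\le\varepsilon_gS$ and the *curvature test* $\lambda_{\min}(\nabla^2\phi)\ge-\varepsilon_HS^2$. The *strict curvature test* is $\lambda_{\min}(\nabla^2\phi)\ge-\varepsilon_HS$.

Our upper bound is for the strict test. Our lower bounds hold for both tests.

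**Proposition 2.3.** *In setting (F), if $x$ is an $\varepsilon$-SOSP$(\mu)$, then $(x,\mu X^{-1})$ is an $\varepsilon$-SOSP$(\mu,\nu)$ for all $\nu$ and $\varepsilon_\mu$. Moreover, $\psi(x,\mu X^{-1})-\inf\psi=\phi(x)-\inf\phi$ for every $x\in\mathcal X_{++}$.*

*Proof.* The function $\psi(x,\cdot)$ is minimized at $Z=\mu X^{-1}$, where it equals $\phi(x)$ plus a constant. At this $Z$ we have $\Sigma=S$, $\nabla_Z\psi=O$, and $\nabla_x\psi=\nabla\phi$. Also,

$$d^\top\nabla^2_{xx}\psi\,d=d^\top\nabla^2\phi\,d+\nu\mu\|X^{-1/2}DX[d]X^{-1/2}\|_F^2\ge d^\top\nabla^2\phi\,d.\qquad\square$$

## 3 Methods

### 3.1 Eigenvector methods and Fixed-NC-PDIPM

An *eigenvector method* repeats the following at its current point $x$.

1. If the gradient test fails, it takes a *gradient step* to $x-\gamma\nabla\phi(x)$ with $\gamma>0$.
2. Otherwise, if its curvature test (either version) fails, it takes an *eigenvector step* to $x+td$ with $t>0$. Here $d$ is a unit eigenvector, of either sign, for $\lambda:=\lambda_{\min}(\nabla^2\phi(x))$.
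3. Otherwise, it stops.

We consider two families of step rules. Within each family, the step sizes may depend on the whole problem in any way.

- **(S)** Every step has length at most $\lambda_{\min}(X)/(2L_0)$.
- **(D$_\eta$)** For a fixed $\eta\in(0,1/4]$, every eigenvector step ends in $\mathcal X_{++}$ and satisfies $\phi(x+td)\le\phi(x)+\eta\lambda t^2$. Every gradient step satisfies

$$\gamma\le\bigl(2\mu L_0^2\|X^{-1}\|_F^2\bigr)^{-1}.\tag{3}$$

Fixed-NC-PDIPM checks the three conditions in (2) in order. If the first fails, it updates $Z$. Otherwise it acts on $\psi(\cdot,Z)$ as an eigenvector method, using the other two conditions as its tests. We take its gradient scalings to be identities, as in the experiments of [1]. By Updates 2 and 3 of [1], its steps in $x$ satisfy (S), (3), and

$$t\le|\lambda|\big/\bigl(3\mu L_0^3\|X^{-1}\|_F^3\bigr).\tag{4}$$

We always start it at $Z_1=\mu X(x^1)^{-1}$. Under the assumption of [1], the descent lemmas in [1, Section 5] bound the numbers of its $Z$-updates, gradient steps, and eigenvector steps by

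$$O\bigl(\Delta\mu^{-1}(\varepsilon_\mu^{-1}+\nu\varepsilon_\mu^{-2})\bigr),\qquad O(\Delta\mu^{-1}\varepsilon_g^{-2}),\qquad O(\Delta\mu^{-4}\varepsilon_H^{-3}).\tag{5}$$

### 3.2 Two-Sided-NC-IPM

Two-Sided-NC-IPM is the eigenvector method with the strict curvature test and the following steps. Its gradient step is essentially that of [1] and [8].

**Gradient step.** With $l:=L_1S+L_0^2S^2/(2\mu)$, use

$$\gamma:=\min\Bigl\{\frac1l,\ \frac{\mu}{L_0S\|\nabla\phi\|}\Bigr\}.$$

**Eigenvector step.** Set

$$t:=\min\Bigl\{\frac{|\lambda|}{2L_2S},\ \frac{\sqrt{\mu|\lambda|}}{5L_1S}\Bigr\},\tag{6}$$

and move to whichever of $x+td$ and $x-td$ has the smaller value of $\phi$.

## 4 Worst-case iteration complexity

This section applies to both settings, under Assumption 1. Fix $x\in\mathcal X_{++}$ and write $X=X(x)$ and $\widehat E:=X^{-1/2}EX^{-1/2}$. Then

$$\|\widehat E\|_F\le\frac S{2\mu}\|E\|_F\le\frac S{2\mu}|E|.\tag{7}$$

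Let $\mathcal L(x'):=f(x')-\mu\langle X^{-1},X(x')\rangle$, so that $\nabla\mathcal L(x)=\nabla\phi(x)$. Along segments in $\mathcal X_{++}$, the Hessian of $\mathcal L$ is bounded by $L_1S$ and is $L_2S$-Lipschitz. With $Y:=\widehat{X(x')}-I$, we have

$$\phi(x')-\phi(x)=\mathcal L(x')-\mathcal L(x)+\mu\Gamma(Y),\qquad \Gamma(Y):=\operatorname{tr}Y-\log\det(I+Y).\tag{8}$$

Since $a-\log(1+a)\le a^2$ for $|a|\le1/2$, we have $\Gamma(Y)\le\|Y\|_F^2$ whenever $\|Y\|\le1/2$.

**Lemma 4.1 (descent).**

(1) *If the gradient test fails, the gradient step stays in $\mathcal X_{++}$ and decreases $\phi$ by at least*
$$\sigma_g:=\min\Bigl\{\frac{\varepsilon_g^2}{2L_1+L_0^2/\mu},\ \frac{\mu\varepsilon_g}{2L_0}\Bigr\}.$$

(2) *Let $d$ be any unit vector with $\lambda:=d^\top\nabla^2\phi(x)d<0$, and let $t$ be given by (6). Then $x\pm td\in\mathcal X_{++}$ and $\min_\pm\phi(x\pm td)\le\phi(x)+\lambda t^2/4$. If $\lambda<-\varepsilon_HS$, the decrease is at least*
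$$\sigma_H:=\min\Bigl\{\frac{\varepsilon_H^3}{16L_2^2},\ \frac{\mu\varepsilon_H^2}{100L_1^2}\Bigr\}.$$

*Proof of (1).* Put $t:=\gamma\|\nabla\phi\|$. On any initial part of the step that lies in $\mathcal X_{++}$, (7) gives $\|Y\|_F\le SL_0t/(2\mu)\le1/2$. By continuity, the whole step lies in $\mathcal X_{++}$. By (8), $\phi$ changes by at most

$$-t\|\nabla\phi\|+lt^2/2\le-\gamma\|\nabla\phi\|^2/2.$$

The claim follows from $\|\nabla\phi\|>\varepsilon_gS$ and $S\ge1$.

*Proof of (2).* Let $G:=t\,\widehat{DX[d]}$ and $\theta:=L_1St^2/\mu$. Differentiating (8) twice gives

$$\lambda t^2=t^2d^\top\nabla^2\mathcal L(x)d+\mu\|G\|_F^2.\tag{9}$$

Because $\lambda<0$, this yields $\|G\|_F^2\le\theta$ and $|\lambda|\le L_1S$. The latter bound and (6) give $\theta\le1/25$.

On any initial part of either step that lies in $\mathcal X_{++}$, Taylor's formula and (7) give $\|Y\|_F\le\sqrt\theta+\theta/4<1/2$. Hence both steps lie in $\mathcal X_{++}$. Write the matrices $Y$ at $x\pm td$ as $M\pm N$. Taylor's formula and (7) give

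$$\|M\|_F\le\frac\theta4,\qquad \|N-G\|_F\le\min\Bigl\{\frac\theta4,\ \frac{L_2St^3}{12\mu}\Bigr\}.$$

Thus $\|N\|_F\le1.05\sqrt\theta$. Since $\|N\|_F+\|G\|_F\le1$, we also have

$$\|N\|_F^2\le\|G\|_F^2+\frac{L_2St^3}{12\mu}.$$

Let $K:=(I+M)^{-1/2}N(I+M)^{-1/2}$. Then $\|K\|_F^2\le(1+\theta)\|N\|_F^2\le1.2\,\theta$, and

$$\det(I+M+N)\det(I+M-N)=\det(I+M)^2\det(I-K^2).$$

The odd powers of $K$ have cancelled. Consequently,

$$\frac{\Gamma(M+N)+\Gamma(M-N)}2=\Gamma(M)+\frac{\|K\|_F^2+\Gamma(-K^2)}2\le\frac{\theta^2}{16}+\frac{\|K\|_F^2+\|K\|_F^4}2\le\frac{\|N\|_F^2}2+2\theta^2 .$$

The average of $\mathcal L(x\pm td)-\mathcal L(x)$ is at most $\frac12t^2d^\top\nabla^2\mathcal L(x)d+L_2St^3/6$. Combining these estimates with (8) and (9), we obtain

$$\frac{\phi(x+td)+\phi(x-td)}2-\phi(x)\le\frac{\lambda t^2}2+\frac{L_2St^3}4+\frac{2L_1^2S^2t^4}\mu .$$

By (6), each of the last two terms is at most $|\lambda|t^2/8$. This proves the first claim. Substituting (6) and $|\lambda|>\varepsilon_HS$ into $|\lambda|t^2/4$ proves the second. $\square$

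**Theorem 4.2 (iteration complexity).** *Under Assumption 1, in either setting, Two-Sided-NC-IPM stops after at most $\Delta/\sigma_g=O(\Delta\mu^{-1}\varepsilon_g^{-2})$ gradient steps and*

$$\Delta\max\Bigl\{\frac{100L_1^2}{\mu\varepsilon_H^2},\ \frac{16L_2^2}{\varepsilon_H^3}\Bigr\}$$

*eigenvector steps. Its output is an $\varepsilon$-SOSP$(\mu)$ that passes the strict curvature test.*

*Proof.* The decreases in Lemma 4.1 add up to at most $\Delta$. $\square$

**Remark 4.3.** The bound on eigenvector steps remains valid if the gradient steps are replaced by any interior steps that do not increase $\phi$. In setting (F), the method obeys (D$_{1/4}$), because $S\ge2\mu\|X^{-1}\|_F$. By Proposition 2.3, it can replace the inner algorithm of [1]. The convergence theorems in [1, Section 4] then apply unchanged, since they use the inner algorithm only through (2).

## 5 Lower bounds for eigenvector methods

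We work in setting (F). Below, $C$ is a sufficiently large constant and $c>0$ is a sufficiently small one. Both depend only on $\eta$.

**Assumption 2.** $C\varepsilon_H^2\le\varepsilon_g\le\varepsilon_H$ and $\Delta\ge C\varepsilon_g^2/\varepsilon_H$.

Put $R:=\varepsilon_g/\varepsilon_H$, so that $C\varepsilon_H\le R\le1$.

The examples combine three mechanisms.

- On a rotationally symmetric hill, the leftmost eigenvector is tangent to a level sphere. A step of length $t$ adds only $t^2$ to the squared radius, as in the spiral of Theodorus.
- A periodic clock variable uses the gradient steps to return the iterate to the hilltop. The spiral is therefore repeated many times.
- In the second example, a curved constraint forces $t^2=O(\mu\varepsilon_H)$ under any sufficient-decrease rule.

### 5.1 Construction

Let $\delta:=1/100$ and $r_0:=(24+36/\eta)^{-1}$. Fix smooth, eventually constant functions $g$ and $\chi$ on $[0,\infty)$ with the following properties.

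- $g(r)=\sqrt{1+r^2}$ for $r\le100$, while $0\le g'(r)\le r$ and $g\le102$ everywhere.
- $\chi(a)=a$ for $a\le10^4$, while $0\le\chi'\le1$ everywhere.

Next, take smooth $P$-periodic functions $B$ and $V$ with the following properties.

- $|B|\le24$, with $B=24$ on $[-\delta,2]$ and $B=-24$ on $[3,P-2\delta]$.
- $1\le V\le V_0:=5+102\max|B'|$, with $V=1$ on $[0,1]$ and $V=V_0$ on $[2,P-\delta]$. Moreover, $V'\le10$ wherever $V\le4$.

The transitions between the constant pieces are chosen independently of $P$. We may therefore fix $P\ge5$ last, so large that

$$80\exp\bigl(-(P-4)/(4V_0)\bigr)\le r_0/4.\tag{10}$$

Let $C_1:=V_0(P+1)+2448$ and $J:=\lfloor\Delta/(C_1\varepsilon_HR^2)\rfloor$. Assumption 2 gives $J\ge1$. Using a fixed smooth cutoff, define $A$ with $A(0)=0$ and $-V\le A'\le0$, such that $A'=-V$ on $(-\infty,JP]$ and $A'=0$ on $[JP+1,\infty)$.

The variable is $x=(z,\zeta,y)\in\mathbb R^4\times\mathbb R\times\mathbb R$, where $z=(u,v)$ with $u,v\in\mathbb R^2$. Write $r:=\|z\|/R$ for the scaled radius and $s:=\zeta/R$ for the clock. Define

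$$f(x):=2y+\varepsilon_HR^2\bigl(A(s)-B(s)g(r)\bigr),\qquad X(x):=\begin{pmatrix}y&Q(z)\\Q(z)&y\end{pmatrix}.$$

Problem **(P0)** has $Q\equiv0$. Problem **(P1)** has $Q=\chi(\|u\|^2)-\chi(\|v\|^2)$. Both are started at $x^1:=(0,0,\mu)$.

The second and third derivatives of $f$ are bounded by absolute multiples of $\varepsilon_H$ and $\varepsilon_H/R$, hence by $1$ for large $C$. The map $X$ is fixed and has bounded derivatives of orders one to three. Thus both problems satisfy the assumption of [1] on $\mathbb R^6$ with absolute constants. For (P0), $L_0=L_1=L_2=2$ is admissible. Every admissible $L_0$ is at least $\|\partial_yX\|_F=\sqrt2$.

Put $h(y,Q):=-\mu\log(y^2-Q^2)$. The function $2y+h$ is minimal at $(y,Q)=(\mu,0)$. Hence

$$\phi(x^1)-\inf\phi\le\varepsilon_HR^2\bigl(V_0(JP+1)+24\cdot102\bigr)\le\Delta .$$

### 5.2 Behavior of the iterates

We treat three cases together. Take $\eta=1/4$ in the first two, and put $\beta:=6\varepsilon_H/\eta$.

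| Case | Method | Problem | Range | Step bound $\bar t$ |
|---|---|---|---|---|
| 1 | Fixed-NC-PDIPM | (P0) | $\mu\le1$ | $\varepsilon_H\mu^2$ |
| 2 | Any rule (S) | (P0) | $\mu\le\varepsilon_H$ | $\mu$ |
| 3 | Any rule (D$_\eta$) | (P1) | $\mu\le\varepsilon_H$ | $\sqrt{2\beta\mu}$ |

For large $C$ we have $\beta\le1/100$, $6\beta^2\le\varepsilon_g$, and $\bar t\le R$.

In (P0), the variable $y$ is decoupled from the others. At $y=\mu$, the partial derivative in $y$ vanishes and the curvature in $y$ is positive, so $y$ never changes. In Case 1, the pair $(y,Z)=(\mu,I)$ gives $\nabla_Z\psi=O$, $\nabla_x\psi=\nabla\phi$, and $\Sigma=S$. The Hessians $\nabla^2_{xx}\psi$ and $\nabla^2\phi$ differ only in their positive $(y,y)$ entry. Thus $Z$ never changes either, and Fixed-NC-PDIPM runs as an eigenvector method for $\phi$.

Define the region

$$\mathcal R:=\{x\mid r\le80,\ \ s\le JP,\ \ |Q|\le\beta\mu,\ \ \mu\le y\le(1+\beta^2)\mu\},$$

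and on it the quantities

$$\kappa:=\frac{2\mu}{y^2-Q^2},\qquad b:=\frac{\varepsilon_HB(s)}{\sqrt{1+r^2}},\qquad W:=V(s)+B'(s)g(r).$$

Direct differentiation on $\mathcal R$ gives

$$\nabla_u\phi=(-b+2\kappa Q)u,\quad \nabla_v\phi=(-b-2\kappa Q)v,\quad \partial_\zeta\phi=-\varepsilon_gW,\quad \partial_y\phi=2-\kappa y.\tag{11}$$

The eigenvalues of $X/\mu$ lie in $[0.99,1.02]$ on $\mathcal R$, and we have

$$3\le S\le4,\qquad \frac1\mu\le\kappa\le\mu\|X^{-1}\|_F^2=\partial^2_{yy}\phi\le\frac3\mu,\qquad |\partial_y\phi|\le3\beta^2.\tag{12}$$

The choice of $V_0$ gives $1\le W\le2V_0$. It also gives $W\ge5$ unless $s\in(-\delta,2)+P\mathbb Z$.

**Lemma 5.1 (tests and eigenvectors).** *Let $x\in\mathcal R$ in any of the three cases.*

(1) *If $s\in[0,1]+P\mathbb Z$ and $r\le r_0$, then the gradient test holds.*

(2) *If the gradient test holds, then $s\in(-\delta,2)+P\mathbb Z$, $r<1$, and*
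$$\lambda_{\min}(\nabla^2\phi)=-b-2\kappa|Q|<-\varepsilon_HS^2.$$
*Every leftmost eigenvector then has the form $(d_u,d_v,0,0)$ with $(d_u,d_v)\perp z$. It has $d_u=0$ if $Q>0$, and $d_v=0$ if $Q<0$. If $Q=0$, some leftmost eigenvector has $d_u=0$.*

*Proof of (1).* Here $W=1$. By (11) and (12), $\|\nabla_z\phi\|\le(24\varepsilon_H+6\beta)Rr_0=\varepsilon_g$ and $|\partial_y\phi|\le\varepsilon_g$. Hence $\|\nabla\phi\|\le\sqrt3\,\varepsilon_g<\varepsilon_gS$.

*Proof of (2).* The test gives $W\le4$, so $s\in(-\delta,2)+P\mathbb Z$. Hence $B\equiv24$ near $s$, $V(s)=W\le4$, and $V'(s)\le10$. If $r\ge1$, then

$$\|\nabla\phi\|\ge-\frac{z^\top\nabla_z\phi}{\|z\|}=b\|z\|-\frac{2\kappa Q^2}{\|z\|}\ge\frac{24}{\sqrt2}\varepsilon_g-6\beta^2>4\varepsilon_g,$$

where we used $Q=0$ in Cases 1 and 2, and $\mu\le R$ in Case 3. This contradicts the test. Thus $r<1$, and so $b>16\varepsilon_H$.

For $d=(d_z,d_\zeta,d_y)$ with $d_z=(d_u,d_v)$, put $\xi:=(d_y,\nabla Q^\top d_z)^\top$. Then

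$$d^\top\nabla^2\phi\,d=(-b+2\kappa Q)\|d_u\|^2+(-b-2\kappa Q)\|d_v\|^2-\varepsilon_HV'(s)d_\zeta^2+\frac{b\,(z^\top d_z)^2}{R^2(1+r^2)}+\xi^\top\nabla^2h\,\xi .$$

The last two terms are nonnegative because $h$ is convex, and $-\varepsilon_HV'(s)>-b$. So the quadratic form is at least $(-b-2\kappa|Q|)\|d\|^2$, and equality forces the stated form of $d$. For $Q\ge0$, equality holds at $(0,d_v,0,0)$ with $d_v\perp v$. The case $Q<0$ is symmetric. Finally, $S^2\le16$. $\square$

**Ties.** In Case 3, whenever $Q=0$, we let the eigenvalue routine return a leftmost eigenvector with $d_u=0$. Cases 1 and 2 need no convention.

A subscript $+$ denotes a value after one step. The next lemma is proved in the Appendix.

**Lemma 5.2 (one step).** *Consider a step from an iterate in $\mathcal R$, in any of the three cases.*

(1) *An eigenvector step satisfies $t\le\bar t$, $s_+=s$, and $r_+^2=r^2+t^2/R^2$.*

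(2) *A gradient step satisfies, with $\tau:=\gamma\varepsilon_H$,*
$$\tau\le s_+-s=\tau W\le\frac\delta2,\qquad r_+\le\Bigl(1+\frac{\tau B(s)}{\sqrt{1+r^2}}\Bigr)r .$$

*Both kinds of step preserve the bounds on $Q$ and $y$ in the definition of $\mathcal R$.*

### 5.3 Number of eigenvector steps

**Theorem 5.3 (lower bounds for step rules).** *Suppose that Assumption 2 holds, and let the method use any admissible constants $L_0,L_1,L_2$.*

(1) *For all $\mu,\nu,\varepsilon_\mu\in(0,1]$, Fixed-NC-PDIPM with unscaled gradients takes at least $c\Delta\mu^{-4}\varepsilon_H^{-3}$ eigenvector steps on (P0).*

(2) *For $\mu\le\varepsilon_H$, no eigenvector method obeying (S) stops on (P0) with fewer than $c\Delta\mu^{-2}\varepsilon_H^{-1}$ eigenvector steps.*

(3) *For $\mu\le\varepsilon_H$, and with ties resolved as above, no eigenvector method obeying (D$_\eta$) stops on (P1) with fewer than $c\Delta\mu^{-1}\varepsilon_H^{-2}$ eigenvector steps.*

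*Proof.* We may assume that the method stops. Let *period $j$* consist of the iterates with

$$jP-2\delta\le s<(j+1)P-2\delta.$$

We show by induction on $j=0,\dots,J-1$ that period $j$ begins at a point of $\mathcal R$ with $r\le r_0/4$, and we count its eigenvector steps. The claim holds for $j=0$. Assume that it holds for $j$.

*The period stays in $\mathcal R$.* By Lemmas 5.1 and 5.2, every eigenvector step ends with $r\le2$. A gradient step raises $r$ by at most $24\tau\le24(s_+-s)$. It does not raise $r$ if it starts in this period with $s\ge jP+3$. Hence

$$r\le2+24(3+3\delta)<80$$

throughout the period, and the bounds on $Q$ and $y$ persist. By Lemma 5.1(2), the method cannot stop in $\mathcal R$. It therefore reaches period $j+1$.

*The radius is reset.* By Lemma 5.1(2), all steps of the period that start with $s\ge jP+3$ are gradient steps. They have $B=-24$ and $W=V_0$. Together they advance $s$ by at least $P-4$, so their values of $\tau$ sum to at least $(P-4)/V_0$. Each multiplies $r$ by at most $1-24\tau/81\le e^{-\tau/4}$. By (10), period $j+1$ begins with $r\le r_0/4$.

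*The spiral is long.* Since $s$ moves by at most $\delta/2$ per step, some gradient step starts with $s\in[jP,jP+1]$. Consider the first such step. By Lemma 5.1(1), it starts with $r>r_0$.

The earlier gradient steps of the period start with $s<jP$, so their values of $\tau$ sum to at most $5\delta/2$. Each multiplies $r^2$ by at most $e^{48\tau}$, and $e^{120\delta}<4$. If $N_j$ is the number of eigenvector steps in the period, it follows that

$$r_0^2<4\Bigl(\frac{r_0^2}{16}+\frac{N_j\bar t^{\,2}}{R^2}\Bigr),\qquad\text{that is,}\qquad N_j>\frac{3r_0^2R^2}{16\,\bar t^{\,2}} .$$

Since $J\ge\Delta/(2C_1\varepsilon_HR^2)$, summing over the periods gives at least $c\Delta/(\varepsilon_H\bar t^{\,2})$ eigenvector steps. Inserting the three values of $\bar t$, and decreasing $c$ if necessary, proves the theorem. $\square$

**Remark 5.4.** Fix the tolerances as in Assumption 2 and let $\mu\to0$. Part (1) shows that the growth $\mu^{-4}$ suggested in [1] occurs on a single problem. Part (2) shows that a line search confined to the ball in (S), such as the backtracking in [1, Section 7], still needs order $\mu^{-2}$ steps. By Theorem 4.2 and part (3), the best rate among the rules (D$_\eta$) is exactly $\mu^{-1}$.

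## 6 Extension to arbitrary deterministic methods

At a query point $x\in\mathbb R^n$, the *barrier oracle* returns $f$, $\nabla f$, $\nabla^2f$, $X$, and $DX$. If $x\in\mathcal X_{++}$, it also returns $\nabla^2\phi$, or equivalently the Hessian of the Lagrangian at the multiplier $\mu X^{-1}$. It gives no other access to $D^2X$.

This information suffices for Newton, trust-region, and cubic regularization methods applied to $\phi$. A method may query infeasible points and perform unlimited computation. Its output counts as its last query. Two-Sided-NC-IPM uses at most two queries per step.

**Theorem 6.1 (oracle lower bounds).** *Let $\varepsilon_g\le1/4$, $\varepsilon_H\le1/101$, and $\Delta>0$. For each deterministic method using the barrier oracle, there are problems satisfying Assumption 1 with $L_0=L_1=L_2=2$ and initial gap at most $\Delta$ on which it needs at least $T$ queries to output an $\varepsilon$-SOSP$(\mu)$, where*

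(1) $T=\lfloor\Delta/(2\cdot17^3\varepsilon_H^3)\rfloor$ *in either setting;*

(2) $T=\lfloor3\Delta/(101^2\mu\varepsilon_H^2)\rfloor$ *in setting (N).*

*The dimensions are at most $2T$. Bound (1) also holds for an $\varepsilon$-SOSP$(\mu,\nu)$ if $\varepsilon_\mu\le\nu/3$, and it remains valid if the oracle returns $D^2X$.*

Part (1) is the known unconstrained rate [2]. We include its proof to cover the scaled tests.

*Proof.* Assume $T\ge1$. Let $q_1,\dots,q_T$ be an orthonormal basis of $\mathbb R^T$, to be chosen later. For $z\in\mathbb R^T$, put $w_j:=q_j^\top z$.

*The problem for (1).* Let $a:=17\varepsilon_H$, $x=z$, $X\equiv1$, and

$$f:=a^3\sum_j\cos(w_j/a).$$

Assumption 1 holds, and the gap at $x^1=0$ is $2Ta^3\le\Delta$. We have $S\le3$. If $\varepsilon_\mu\le\nu/3$, the first condition in (2) gives $Z\le2\mu$, and hence $\Sigma\le4$. When $w_T=0$, the curvature along $q_T$ is $-a<-16\varepsilon_H$. So no point with $w_T=0$ is acceptable.

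*The problem for (2).* Let $a:=101\varepsilon_H\le1$, $x=(z,y)\in\mathbb R^{2T}$, and $c_j:=1-\cos w_j$. Define

$$f:=\sum_j(2y_j-ac_j),\qquad X:=\bigoplus_j\begin{pmatrix}y_j&c_j\\c_j&y_j\end{pmatrix}.$$

For a unit vector $d$, we have $\|DX[d]\|_F\le\sqrt2$. The $j$th block of $D^2X[d,d]$ has zero diagonal and off-diagonal entry $(q_j^\top d_z)^2\cos w_j$. Thus $D^2X[d,d]$ is bounded by $2$ and is $2$-Lipschitz in the nuclear norm. The Hessian of $f$ is bounded by $1$ and is $1$-Lipschitz, so Assumption 1 holds.

The $j$th summand of $\phi$ equals

$$(1-\tfrac a2)(y_j+c_j)-\mu\log(y_j+c_j)+(1+\tfrac a2)(y_j-c_j)-\mu\log(y_j-c_j).$$

Minimizing separately over $y_j+c_j$ and $y_j-c_j$ bounds it below by $2\mu-2\mu\log\mu+\mu\log(1-a^2/4)$. Start at $z=0$ with all $y_j=\mu$. The gap is then at most

$$-T\mu\log(1-a^2/4)\le T\mu a^2/3\le\Delta.$$

If the gradient test holds, then for every $j$,

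$$\frac\mu{y_j+c_j}+\frac\mu{y_j-c_j}=2-\partial_{y_j}\phi\le2+\frac S4 .$$

Hence $S=1+2\mu\|X^{-1}\|\le5+S/2$, so $S\le10$. For fixed $y_j>0$, the term $\log(y_j^2-c_j^2)$ depends on $w_j$ only to fourth order at $w_j=0$. Thus, when $w_T=0$, the curvature of $\phi$ along $(q_T,0)$ is $-a<-100\varepsilon_H$. Again, no point with $w_T=0$ is acceptable.

*Choice of the basis.* At the $k$th query, with $k<T$, choose a unit vector $q_k\perp q_1,\dots,q_{k-1}$ such that the queried $z$ lies in the span of $q_1,\dots,q_k$. Then $w_j=0$ for all $j>k$, however the basis is completed. In both problems, the answer depends on the remaining vectors only through the Hessian term

$$-a\sum_{j>k}q_jq_j^\top=-a\Bigl(I-\sum_{j\le k}q_jq_j^\top\Bigr).$$

So the answer is already determined and is consistent with every completion of the basis. Each of the first $T-1$ queries therefore has $w_T=0$ and is not acceptable. $\square$

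**Corollary 6.2 (exact rates).** *Let $L_0=L_1=L_2=2$ and $\Delta=1$.*

(1) *Consider problems satisfying the assumption of [1], with the parameters $\varepsilon_g=\varepsilon_H=\mu$, $\varepsilon_\mu=\mu^{1.2}$, and $\nu=\mu^{0.1}$ of its experiments. As $\mu\to0$, the worst-case number of iterations is $\Theta(\mu^{-7})$ for Fixed-NC-PDIPM with unscaled gradients and $\Theta(\mu^{-3})$ for Two-Sided-NC-IPM. Every deterministic second-order method needs $\Omega(\mu^{-3})$ queries in the worst case over all dimensions.*

(2) *In setting (N), let $\varepsilon_H\le\varepsilon_g\le1/4$ and $\varepsilon_H\le1/101$. For every $\mu\le1$, the deterministic barrier-oracle complexity of finding an $\varepsilon$-SOSP$(\mu)$, over all dimensions, is $\Theta(\mu^{-1}\varepsilon_H^{-2}+\varepsilon_H^{-3})$.*

*Proof.* In (1), the three bounds in (5) have orders $\mu^{-3.3}$, $\mu^{-3}$, and $\mu^{-7}$. Assumption 2 holds for $\mu\le1/C$, so Theorem 5.3(1) gives the matching lower bound. The other statements follow from Proposition 2.3 and Theorems 4.2 and 6.1. $\square$

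## 7 Discussion and conclusion

Under Assumption 2, the bound of [1] on negative curvature steps is exact for the algorithm of [1]. The two-sided step improves it by a factor of at least $\mu^{-3}$ for all tolerances. When $\varepsilon_H\le\mu$, the curvature test for the barrier function then needs no more eigenvector steps, in order of magnitude, than in the unconstrained case.

The results have the following limits.

- In setting (F) with $\mu\ll\varepsilon_H$, the bound $\mu^{-1}\varepsilon_H^{-2}$ is proved only for the rules (D$_\eta$). We do not know whether it holds there for all barrier-oracle methods.
- Theorem 6.1(2) does not cover randomized methods or methods that evaluate all of $D^2X$.
- The examples of Section 5 rely on exact eigenvectors, and their constants are not optimized. They describe the worst case and say little about typical runs.
- We have not tried to optimize the number of gradient steps when $\varepsilon_g\ll\varepsilon_H$.

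It also remains open whether a step that tries only the downhill sign can attain the bound of Theorem 4.2.

## A Proof of Lemma 5.2

In Cases 1 and 2, $Q=0$ and $y=\mu$ throughout the run. The bounds on $Q$ and $y$ therefore need proof only in Case 3.

### A.1 Eigenvector steps

By Lemma 5.1(2), the step leaves $s$ and $y$ unchanged and is orthogonal to $z$. This gives the formula for $r_+$.

In Case 1, we have $|\lambda|\le24\varepsilon_H$, $L_0\ge\sqrt2$, and $\|X^{-1}\|_F=\sqrt2/\mu$. Hence (4) gives $t\le\varepsilon_H\mu^2$. In Case 2, (S) gives $t\le\mu$.

In Case 3, we may assume by symmetry that $Q\ge0$ and $d_u=0$. Then $Q_+=Q-w$, where

$$w:=\chi(\|v\|^2+t^2)-\|v\|^2\in(0,t^2].$$

Since $\|v\|<R\le1$, either $w=t^2$ or $w\ge9999$. Using $g'(r)\le r$ and $g\le102$, we see that $f$ decreases by

$$24\varepsilon_HR^2\bigl(g(r_+)-g(r)\bigr)\le\min\{12\varepsilon_Ht^2,\ 2448\varepsilon_H\}\le12\varepsilon_Hw .$$

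The function $h$ is convex in $Q^2$, with derivative $\kappa/2$ at the current point. It therefore increases by at least $\frac\kappa2w(w-2Q)$. The rule (D$_\eta$) and $\lambda\le-2\kappa Q$ now give

$$\frac\kappa2w(w-2Q)-12\varepsilon_Hw\le\eta\lambda t^2\le-2\eta\kappa Qw .$$

Divide by $\kappa w/2$, and use $\kappa\ge1/\mu$ and $24\varepsilon_H=4\eta\beta$. This yields

$$w-Q\le(1-4\eta)Q+24\varepsilon_H\mu\le\beta\mu .$$

Hence $|Q_+|\le\beta\mu$ and $w\le2\beta\mu<1$. The last inequality forces $w=t^2$, so $t\le\bar t$. $\square$

### A.2 Gradient steps

By (11), $s_+-s=\tau W\ge\tau$. In Cases 1 and 3, (3) and (12) give

$$\gamma\le\frac1{2\kappa L_0^2}\le\frac\mu4,$$

so $\tau W\le2V_0/C$. In Case 2, the step has length at most $\mu\le R/C$, so $\tau W\le1/C$. For large $C$, we obtain $\tau W\le\delta/2$ in all cases.

Put $k:=1+\gamma b=1+\tau B(s)/\sqrt{1+r^2}$, which lies in $[0.88,1.12]$. In Cases 1 and 2, $z_+=kz$, and nothing more is needed. It remains to treat Case 3.

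*Estimate of $r$.* Put $\rho:=2\gamma\kappa Q$ and $\omega:=\gamma\kappa\|z\|^2$. Assumption 1 requires $L_0^2\ge2\|\nabla Q\|^2=8\|z\|^2$, so $\omega\le1/16$. By (11), $u_+=(k-\rho)u$ and $v_+=(k+\rho)v$. Since $Q=\|u\|^2-\|v\|^2$ on $\mathcal R$ and $\rho Q\ge0$,

$$\|z_+\|^2=k^2\|z\|^2-2(k-\omega)\rho Q\le k^2\|z\|^2 .$$

*Estimate of $Q$.* We have $\|z_+\|<100$, so

$$Q_+=\|u_+\|^2-\|v_+\|^2=(k^2+\rho^2-4k\omega)Q.$$

Because $|\rho|\le2\omega$ and $k\ge4\omega$, the factor in parentheses lies in $[0,(k-2\omega)^2]$. If $|Q|\ge12\varepsilon_H\mu$, then

$$2\omega\ge2\gamma|Q|/\mu\ge24\tau\ge k-1,$$

and hence $|Q_+|\le|Q|$. Otherwise, $|Q_+|\le k^2|Q|\le24\varepsilon_H\mu\le\beta\mu$.

*Estimate of $y$.* Hold $Q$ at its current value. By (12) and $\gamma\le\mu/4$, the map $y\mapsto y-\gamma\partial_y\phi$ is nondecreasing on $[\mu,(1+\beta^2)\mu]$. At the left endpoint, $\partial_y\phi\le0$. At the right endpoint, $y^2-Q^2\ge\mu y$, so $\partial_y\phi\ge0$. The map therefore sends this interval into itself. $\square$
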